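# A SHORT CONVERGENCE PROOF FOR THE POINTWISE PROJECTED NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Kelley and Sachs that their pointwise projected Newton method, for optimal control of ordinary differential equations with a bounded scalar control, converges locally with q-order $2\bar p$. Here $\bar p\in(1/2,1)$ is the exponent in the active set test. We assume smooth data, separated bounds, a strengthened Legendre–Clebsch condition, uniformly invertible reduced linearizations, and a measure form of strict complementarity. These conditions follow from the original hypotheses. A single stability estimate yields both the identification of active constraints and the rate.

**Key words.** projected Newton iteration, optimal control, error bound, active set

**AMS(MOS) subject classifications.** 49K15, 49M15, 65J15, 65K10

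## 1. Introduction

Pointwise bounds are common in optimal control, and projection onto them is cheap. The gradient projection method of Goldstein [5] and Levitin and Polyak [9] exploits this, but its local convergence is slow. In finite dimensions Bertsekas [1] obtained fast convergence by guessing the active constraints, taking a Newton step in the other variables, and projecting. Near a nondegenerate solution the guess is exact. In function space this cannot be expected, since the multiplier may be arbitrarily small on the active set. Kelley and Sachs [8] found a version of the method that converges superlinearly nonetheless. This paper simplifies their analysis.

The problem is

$$\text{minimize }\int_0^T L(x,u,t)\,dt\quad\text{subject to}\quad \dot x=f(x,u,t),\quad x(0)=x_0,\quad u(t)\in U(t),$$

where $x(t)\in R^N$ and $U(t)=[u_{min}(t),u_{max}(t)]$ with $u_{min},u_{max}\in L^\infty[0,T]$. Let $\mathcal P$ be the pointwise projection onto $U(t)$ and let $H=p^Tf+L$ be the Hamiltonian. We group the unknowns as $y=(p,x)$ and $z=(y,u)$, and put $G=(-H_x,f)$. The first order conditions without and with bounds are $F(z)=0$ and $\mathcal F(z)=0$, where

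$$F(z)=\begin{pmatrix}\dot y-G(z)\\ H_u(z)\end{pmatrix},\qquad \mathcal F(z)=\begin{pmatrix}\dot y-G(z)\\ u-\mathcal P(u-H_u(z))\end{pmatrix},$$

together with

$$x(0)=x_0,\qquad p(T)=0. \tag{1.1}$$

Both maps take $X=W^{1,\infty}([0,T];R^{2N})\times L^\infty[0,T]$ into $Y=L^\infty([0,T];R^{2N+1})$. The norms are

$$\|z\|_Y=\|y\|_\infty+\|u\|_\infty,\qquad \|z\|_X=\|z\|_Y+\|\dot y\|_\infty,$$

where the norm of a vector valued function is the sum of the norms of its components.

The method of [8] fixes the control at a bound wherever $|H_u(z_c)|\ge\|\mathcal F(z_c)\|_Y^{\bar p}$. It then takes a Newton step for $F$ in the remaining variables, projects the control, and integrates once. The main result of that paper, [8, Theorem 4.1], is the estimate

$$\|z_+-z^*\|_X\le K_N\|z_c-z^*\|_X^{2\bar p}$$

for iterates $z_c$ near a solution $z^*$ that satisfies smoothness, nondegeneracy, and second order conditions. The proof there has two long parts. The first bounds the error by the residual, through a chain of lemmas that divide $[0,T]$ into many cases. The second estimates the state, costate, and control errors after the Newton step.

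We obtain both parts from one inequality, Lemma 3.1. It bounds the error of a projected point by a residual in $L^\infty$, a multiplier error in $L^1$, and a quadratic term. The weak norm suffices because the multiplier error reaches $y$ only through an integral, while its direct effect on $u$ is removed by the projection. Two choices of the multiplier give the error bound and the rate. Apart from Taylor's theorem and the Banach lemma, the argument is self-contained.

Several ingredients are borrowed. From [8] we keep the overall plan, the passage from the error bound to identification, the identity $u^*=\mathcal P(u^*-H_u/H_{uu})$ at the solution, and the observation that integration damps perturbations supported on small sets. Splitting a function into its projection and a multiplier is the device behind Robinson's normal map [11]. Measuring the effect of the kinks of $\mathcal P$ in a weaker norm is the norm gap argument of semismooth Newton theory [6], [12]. A measure form of strict complementarity was used by Ulbrich and Ulbrich [13].

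The papers [6], [12], [13], and the recent [7] analyze other iterations, and we know of no proof for the present one besides that in [8]. Error bounds like our Theorem 3.2 are now called strong metric subregularity [2]. Related estimates for control problems are proved under coercivity hypotheses in [3] and [10]. The use of error bounds to identify constraints in finite dimensions is studied in [4].

Section 2 lists the assumptions. Section 3 contains the stability estimate and the identification result, and Section 4 the convergence theorem. In Section 5 we check that the hypotheses of [8] imply ours. Section 6 shows by example that the exponent $2\bar p$ cannot be increased.

## 2. Notation

Pointwise statements hold almost everywhere, $\mu$ is Lebesgue measure, and $\|\cdot\|_1$ is the $L^1$ norm. The letter $C$ denotes positive constants that depend only on the problem, on $z^*$, and on $\bar p$. We write $O(R)$ for an element of $Y$ with norm at most $CR$.

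Let $X_0\subset X$ be the subspace on which (1.1) holds with $x_0=0$. For a measurable set $I\subset[0,T]$ with characteristic function $\chi_I$, put

$$Q_I(y,u)=(y,\chi_Iu),\qquad X_I=Q_IX_0,\qquad Y_I=Q_IY.$$

**ASSUMPTION 2.1.** *The point $z^*\in X$ satisfies (1.1) and $\mathcal F(z^*)=0$.*

A star denotes evaluation at $z^*$. We set $\partial U(t)=\{u_{min}(t),u_{max}(t)\}$ and

$$A^*=\{t\mid u^*(t)\in\partial U(t)\},\qquad J_\tau=\{t\mid |H_u^*(t)|\le\tau\}.$$

**ASSUMPTION 2.2.** *For $(x,u)$ in a neighborhood of the essential range of $(x^*,u^*)$, the functions $f$, $L$ and their derivatives in $(x,u)$ up to order two are measurable in $t$, bounded, and Lipschitz continuous in $(x,u)$ uniformly in $t$.*

The derivative of $F$ is

$$F'(z)(\psi,v)=(\dot\psi-G_y\psi-G_uv,\ H_{uy}\psi+H_{uu}v),$$

with coefficients evaluated at $z$.

**LEMMA 2.1.** *Under Assumptions 2.1 and 2.2 there is $\rho>0$ such that, for $z,w$ in $\mathcal N=\{z\in X\mid\|z-z^*\|_Y\le\rho\}$,*

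$$\|G(z)-G(w)\|_\infty+\|H_u(z)-H_u(w)\|_\infty\le C\|z-w\|_Y, \tag{2.1}$$

$$\|F'(z)-F'(w)\|_{\mathcal L(X,Y)}\le C\|z-w\|_Y, \tag{2.2}$$

$$\|F(z)-F(w)-F'(w)(z-w)\|_Y\le C\|z-w\|_Y^2. \tag{2.3}$$

*In particular, $F$ and $\mathcal F$ are Lipschitz continuous on $\mathcal N$ as maps from $X$ to $Y$.*

*Proof.* For small $\rho$, the functions $G(\cdot,t)$ and $H_u(\cdot,t)$ have bounded Lipschitz derivatives within distance $\rho$ of $z^*(t)$, uniformly in $t$. Apply Taylor's theorem at each $t$. The linear term $\dot y$ cancels in (2.2) and (2.3). The last assertion follows from (2.1) because $\mathcal P$ is nonexpansive. □

The remaining assumptions express nondegeneracy and second order regularity.

**ASSUMPTION 2.3.** *There are $\nu,c>0$ such that $u_{max}-u_{min}\ge\nu$ and*

$$\mu(A^*\cap J_\tau)\le c\tau\quad\text{for all }\tau>0. \tag{2.4}$$

**ASSUMPTION 2.4.** *There are $\eta,\alpha,K>0$ such that $H_{uu}^*\ge\alpha$ on $J_\eta$ and, for every measurable $I\subset J_\eta$, the operator $Q_IF'(z^*):X_I\to Y_I$ has an inverse of norm at most $K$.*

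We call $m\in L^\infty[0,T]$ *outward at $u$* if $m>0$ only where $u\ge u_{max}$, and $m<0$ only where $u\le u_{min}$. In that case

$$\mathcal P(u+am)=\mathcal Pu\quad\text{for every }a\in L^\infty[0,T]\text{ with }a\ge0. \tag{2.5}$$

For any $q$, the function $q-\mathcal Pq$ is outward at $\mathcal Pq$. Taking $q^*=u^*-H_u^*$, for which $\mathcal Pq^*=u^*$, we find that

$$m^*=q^*-\mathcal Pq^*=-H_u^*$$

is outward at $u^*$. Thus $m^*=0$ off $A^*$. Note also that $F(z^*)=-(0,m^*)$.

## 3. Identification of the Active Set

Throughout this section $z=(y,u)$ and $e=z-z^*$. The following estimate will be used twice.

**LEMMA 3.1.** *Let Assumptions 2.1, 2.2, and 2.4 hold. Suppose that $I\subset J_\eta$ is measurable, $z\in\mathcal N$, $e\in X_I$, and $m$ is outward at $u$. Then*

$$\|(y,\mathcal Pu)-z^*\|_Y\le C\Big(\|Q_I(F(z)+(0,m))\|_Y+\|\chi_I(m-m^*)\|_1+\|e\|_Y^2\Big). \tag{3.1}$$

*Proof.* Call the sum in parentheses $R$. Let $a=1/H_{uu}^*$ on $I$ and $a=0$ elsewhere, so that $0\le a\le1/\alpha$. Define $d=(\psi,v)\in X_I$ by

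$$v=a(m-m^*),\qquad\dot\psi=G_u^*v,$$

integrating the costate components of $\psi$ from $T$ and the state components from $0$. Then $\|\psi\|_\infty\le C\|v\|_1\le CR$, and so

$$F'(z^*)d=\big(-G_y^*\psi,\ H_{uy}^*\psi+\chi_I(m-m^*)\big)=(0,\chi_I(m-m^*))+O(R).$$

By (2.3),

$$F'(z^*)e=F(z)+(0,m^*)+O(R).$$

Adding these equations and applying $Q_I$ gives

$$Q_IF'(z^*)(e+d)=Q_I(F(z)+(0,m))+O(R)=O(R).$$

Since $e+d\in X_I$, Assumption 2.4 yields $\|e+d\|_X\le CR$. Hence $\|y-y^*\|_\infty\le CR$ and $\|u-u^*+v\|_\infty\le CR$. Finally, by (2.5),

$$|\mathcal Pu-u^*|=|\mathcal P(u+am)-\mathcal P(u^*+am^*)|\le|u-u^*+v|\le CR.\qquad□$$

The first application is the error bound of [8, Theorem 3.5].

**THEOREM 3.2.** *Let Assumptions 2.1–2.4 hold. If $z\in X$ satisfies (1.1) and $\|e\|_Y$ is sufficiently small, then*

$$\|e\|_X\le C\|\mathcal F(z)\|_Y. \tag{3.2}$$

*Proof.* Let $\epsilon=\|e\|_Y$ and $\delta=\|\mathcal F(z)\|_Y$. Put

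$$q=u-H_u(z),\qquad\hat z=(y,\mathcal Pq),\qquad m=q-\mathcal Pq,\qquad\tau=\|q-q^*\|_\infty.$$

By (2.1), $\tau\le C\epsilon$, and so $\|\hat z-z^*\|_Y\le C\epsilon$. For small $\epsilon$ we therefore have $\hat z\in\mathcal N$ and $I=J_\tau\subset J_\eta$. Since $F(z)+(0,m)=\mathcal F(z)$ and $\|\hat z-z\|_X\le\delta$,

$$\|F(\hat z)+(0,m)\|_Y\le C\delta.$$

Off $I$, the point $q^*(t)$ lies outside $U(t)$ by more than $\tau$. Then $q(t)$ lies outside on the same side, and $\mathcal Pq=u^*$ there. Thus $\hat z-z^*\in X_I$.

Next let $S_\tau=\{t\mid\operatorname{dist}(q^*(t),\partial U(t))\le\tau\}$. On $I\setminus S_\tau$, the point $q^*(t)$ lies inside $U(t)$ by more than $\tau$, so $m=m^*=0$. Everywhere $|m-m^*|\le\tau$, because $q\mapsto q-\mathcal Pq$ is nonexpansive. Hence

$$\|\chi_I(m-m^*)\|_1\le\tau\mu(S_\tau).$$

Lemma 3.1, applied to $\hat z$ and $m$, now gives

$$\epsilon\le\delta+\|\hat z-z^*\|_Y\le C\delta+C(\mu(S_\tau)+\epsilon)\,\epsilon.$$

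As $\tau\downarrow0$ the sets $S_\tau$ decrease to $A^*\cap J_0$, which is null by (2.4). So for small $\epsilon$ the last term is at most $\epsilon/2$, and $\epsilon\le C\delta$. By (2.1) we also have $\|\dot y-\dot y^*\|_\infty\le\delta+C\epsilon\le C\delta$. □

For $\bar p\in(0,1)$ the estimated active and inactive sets are

$$\bar A(z)=\{t\mid|H_u(z)(t)|\ge\|\mathcal F(z)\|_Y^{\bar p}\},\qquad\bar I(z)=[0,T]\setminus\bar A(z).$$

**COROLLARY 3.3.** *Let Assumptions 2.1–2.4 hold and let $\bar p\in(0,1)$. Suppose that $z\in X$ satisfies (1.1) and that $\epsilon=\|e\|_X$ is positive and sufficiently small. Then $\bar A(z)\subset A^*$, and on $\bar A(z)$ the endpoint of $U(t)$ nearest to $u(t)$ is $u^*(t)$. Moreover, $\bar I(z)\subset J_\tau$ with $\tau=C\epsilon^{\bar p}$.*

*Proof.* Theorem 3.2 and Lemma 2.1 give $\epsilon/C\le\|\mathcal F(z)\|_Y\le C\epsilon$ and $|H_u(z)-H_u^*|\le C\epsilon$. On $\bar A(z)$ it follows that

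$$|H_u^*|\ge(\epsilon/C)^{\bar p}-C\epsilon>0$$

for small $\epsilon$. So $u^*(t)$ is an endpoint, and it is the nearer one once $\epsilon<\nu/2$. On $\bar I(z)$ we have $|H_u^*|\le(C\epsilon)^{\bar p}+C\epsilon$. □

## 4. The Algorithm

We now state the iteration of [8]. It stops if $\mathcal F(z_c)=0$, which near $z^*$ happens only at $z^*$, by Theorem 3.2.

**ALGORITHM 4.1.** *Let $z_c\in X$ satisfy (1.1), with $\mathcal F(z_c)\ne0$.*

1. Form $\bar A=\bar A(z_c)$ and $\bar I=\bar I(z_c)$.
2. Obtain $w$ from $z_c$ by moving $u_c(t)$ to the nearest endpoint of $U(t)$ for $t\in\bar A$.
3. Find $s\in X_{\bar I}$ with $Q_{\bar I}F'(w)s=-Q_{\bar I}F(w)$.
4. Write $w+s=(y,u)$, and let $z_{1/2}=(y,\mathcal Pu)$ and $u_+=\mathcal Pu$.
5. Find $y_+$ by integrating $\dot y_+=G(z_{1/2})$ subject to (1.1).

In [8], step 2 is written as the assignment $u_c=u^*$ on $\bar A$ and is carried out by the nearest endpoint rule. Corollary 3.3 shows that the two descriptions agree near $z^*$.

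**THEOREM 4.1.** *Let Assumptions 2.1–2.4 hold and let $\bar p\in(0,1)$. There are $K_N,\sigma>0$ such that, if $z_c\in X$ satisfies (1.1) and $0<\|z_c-z^*\|_X<\sigma$, then Algorithm 4.1 is well defined and*

$$\|z_+-z^*\|_X\le K_N\|z_c-z^*\|_X^{2\bar p}. \tag{4.1}$$

*For $\bar p>1/2$ the iteration therefore converges locally to $z^*$ in $X$ with q-order at least $2\bar p$.*

*Proof.* Let $\epsilon=\|z_c-z^*\|_X$ be small. By Corollary 3.3 we have $w-z^*\in X_{\bar I}$, $\|w-z^*\|_X\le\epsilon$, and $\bar I\subset J_\tau\subset J_\eta$ with $\tau=C\epsilon^{\bar p}$. Since $m^*$ vanishes off $A^*$, (2.4) gives

$$\|\chi_{\bar I}m^*\|_\infty\le\tau,\qquad\|\chi_{\bar I}m^*\|_1\le c\tau^2. \tag{4.2}$$

By Assumption 2.4, (2.2), and the Banach lemma, $Q_{\bar I}F'(w):X_{\bar I}\to Y_{\bar I}$ has an inverse of norm at most $2K$. So $s$ is well defined. As $F(w)=-(0,m^*)+O(\epsilon)$, the first bound in (4.2) gives $\|s\|_X\le C\epsilon^{\bar p}$. The point $z=w+s$ thus lies in $\mathcal N$ and satisfies

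$$z-z^*\in X_{\bar I},\qquad\|z-z^*\|_Y^2\le C\epsilon^{2\bar p},\qquad\|Q_{\bar I}F(z)\|_Y\le C\|s\|_Y^2\le C\epsilon^{2\bar p},$$

where the last estimate comes from step 3 and (2.3).

Apply Lemma 3.1 to $z$ with $I=\bar I$ and $m=0$. With the second bound in (4.2), it gives

$$\|z_{1/2}-z^*\|_Y\le C\epsilon^{2\bar p}.$$

This bounds $\|u_+-u^*\|_\infty$. By step 5 and (2.1), it also bounds

$$\|\dot y_+-\dot y^*\|_\infty=\|G(z_{1/2})-G(z^*)\|_\infty\le C\epsilon^{2\bar p}.$$

Both $y_+$ and $y^*$ satisfy (1.1), so integration gives the same bound for $\|y_+-y^*\|_\infty$. This proves (4.1).

If $\bar p>1/2$, reduce $\sigma$ so that $K_N\sigma^{2\bar p-1}\le1/2$. Then (4.1) applies at every step and the error is at least halved each time. □

## 5. Assumptions

We verify that Theorem 4.1 contains [8, Theorem 4.1]. As in [8, Section 6], iterates satisfy (1.1) and steps satisfy the homogeneous form of (1.1). Replacing our norms by equivalent ones changes the threshold defining $\bar A$ by a bounded factor, which affects only the constants in the proofs.

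Assumption 2.1 is the same as in [8]. Assumption 2.2 follows from [8, Assumption 2.2], which requires Lipschitz continuity on $\mathcal R_0\times[0,T]$ for an open set $\mathcal R_0$ containing the range of $(x^*,u^*)$.

The operator called $\mathcal F_I'(z^*)$ in [8] is $Q_IF'(z^*):X_I\to Y_I$, up to the order of its rows. Hence Assumption 2.4 is [8, Assumption 2.4] with the additional estimate [8, (2.8)] omitted.

Finally, [8, Assumption 2.3] includes the gap $\nu$, a finiteness condition on $A^*$, and the growth condition

$$|H_u^*(t)|\ge c_1\operatorname{dist}(t,\partial A^*)\quad\text{for }t\in A^*. \tag{5.1}$$

The finiteness condition is phrased there in terms of a finite union of open sets. We read these as intervals, in agreement with [8, Lemma 2.2 and Section 5]. Section 6 shows that the theorem can fail if infinitely many intervals are allowed. If $\partial A^*$ has $k$ points, then by (5.1) the set $A^*\cap J_\tau$ lies within distance $\tau/c_1$ of them. So (2.4) holds with $c=2k/c_1$.

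Three requirements of [8] were not needed: the estimate [8, (2.8)], the linear growth of $\operatorname{dist}(u^*,\partial U)$ on the inactive set in [8, (2.4)], and feasibility of the current control.

## 6. An Example

This section is not used in the proof. Let $N=1$, $T=2$, $x_0=0$, $U(t)=[0,2]$, and

$$f=x+u,\qquad L=\tfrac12(u-g(t))^2,$$

where $g$ is Lipschitz continuous and $|g|\le1$. Then $p^*=0$, $u^*=\max(g,0)$, and $H_u^*=\max(-g,0)$. The map $F$ is affine, $H_{uu}=1$, and on $X_I$

$$Q_IF'(z^*)(\pi,\xi,v)=(\dot\pi+\pi,\ \dot\xi-\xi-v,\ \chi_I(\pi+v)).$$

Solving for $\pi$, $v$, and $\xi$ in that order verifies Assumption 2.4.

For small $\delta>0$, let $z_c$ differ from $z^*$ only in the state, with $x_c=x^*+\delta(\exp(t)-1)$. Then $\|\mathcal F(z_c)\|_Y=\delta$, and $\|z_c-z^*\|_X$ is a fixed multiple of $\delta$. With $\tau=\delta^{\bar p}$ we have $\bar I=\{t\mid H_u^*(t)<\tau\}$. Step 2 changes nothing, and step 3 produces the control $u^*-\chi_{\bar I}H_u^*$. Hence $u_+=u^*$ and

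$$\dot x_+(t)-\dot x^*(t)=x_{1/2}(t)-x^*(t)=-\int_0^t\exp(t-r)\chi_{\bar I}(r)H_u^*(r)\,dr.$$

Therefore

$$\|z_+-z^*\|_X\ge\int_{\bar I}H_u^*\,dt. \tag{6.1}$$

For $g(t)=1-t$, all assumptions hold and the right side of (6.1) is $\delta^{2\bar p}/2$. So the exponent in (4.1) cannot be increased.

Now let $|g|$ be the distance to $\{0\}\cup\{2/n\mid n\ge1\}$, with $g$ negative on $(1,2)$ and alternating in sign from one gap to the next. Then (5.1) holds, but $A^*$ has infinitely many components. Each component of length at least $2\tau$ contributes $\tau^2$ to the integral in (6.1). The number of such components tends to infinity as $\delta\to0$, so (4.1) fails. Thus (5.1) alone cannot replace (2.4).
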